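\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{mathtools,amssymb,bm}
\usepackage{cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}[section]
\newcommand{\TT}{\mathbb{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\PTV}{\mathrm{P}_{\mathrm{TV}}}

\begin{document}
\title{The Bandwidth of Super-Resolution via Convex Relaxation in Every Dimension:\\ Total-Degree and Spherical Apertures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much bandwidth Total Variation (TV) minimization needs to recover every signal made of at most $r$ point sources on the $d$-dimensional torus, with complex amplitudes and sup-norm separation at least $\Delta$, where $\Delta\le 1/2$. Put $m=\min\{d,r\}$ and $L=\min\{d,\log_2 r\}$. When the Fourier coefficients of total degree at most $R$ are observed, we prove that the threshold for $R$ is $\Delta^{-1}\sqrt{mL/\log_2(2m/L)}$, up to absolute constants. When the frequencies fill a Euclidean ball of radius $R$ and $\Delta\le\sqrt{L/d}$, the threshold is $\sqrt L/\Delta$, again up to absolute constants. Above a constant multiple of either threshold, the lowest-order semidefinite relaxation is exact. Below a smaller multiple, some admissible signal is hidden from every method by a background of less than half its mass. The dual certificates come from a construction used for quantum query algorithms. For a cube of frequencies we do not determine the order of the threshold.
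\end{abstract}

\section{Introduction}
Super-resolution is the task of locating point sources from their low-frequency Fourier coefficients. The locations have two coordinates in imaging, three or more in radar and channel estimation, and many in moment problems and sparse polynomial interpolation \cite{decastro,josz}. In each case one wants to know which bandwidth buys which resolution.

Cand\`es and Fernandez-Granda \cite{cfg} proved that TV minimization with frequencies in $[-f_c,f_c]^d$ is exact when the separation is at least $2/f_c$ for $d=1$, and $2.38/f_c$ for $d=2$ and real amplitudes. They noted that some $c_d/f_c$ suffices in dimension $d$. The first constant was lowered to $1.26$ in \cite{fg}. Valiulahi, Daei, Haddadi and Parvaresh \cite{vdhp} took the tensor square of the kernel of \cite{fg} and reported $1.68$ in the plane. Their step from $1.26$ to $1.68$ raises the question studied here: how much does dimension really cost, and how much of the apparent cost comes from the proof?

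These proofs interpolate the signs with shifts of a kernel and of its derivatives, and then sum the tails over the other sources. A source can have exponentially many neighbors, so the method degrades quickly with $d$. Poon, Keriven and Peyr\'e \cite[Prop.~4]{pkp} obtain from it the sup-norm separation $5\sqrt d\,r^{1/4}/f_c$, and remark that removing $r$ in the same way would cost a factor exponential in $d$. For Prony's method with exact data, separation of order $(\log d)/f_c$ is enough \cite{kunis}.

Implementation is a second difficulty. The semidefinite program (SDP) solved in \cite{vdhp} is, for $d\ge2$, only the first member of a hierarchy \cite{xu,decastro}. It usually succeeds in practice \cite{chi}, but a bounded dual certificate does not by itself prove that it does.

We keep the sup-norm separation of \cite{cfg,vdhp} and let the observed frequencies fill an $\ell_p$ ball. The main result is the order of the required radius as a function of $d$, $r$ and $\Delta$ together, for $p=1$ and, when $\Delta\le\sqrt{L/d}$, for $p=2$. For $r\le d$ the two answers are $\sqrt r/\Delta$ and $\sqrt{\log r}/\Delta$. If the number of sources is unrestricted, the order is $d^{1/p}/\Delta$ for each fixed finite $p$. All these upper bounds hold for the lowest-order SDP. We also show that, on every individual support, TV minimization needs at most about eight times the bandwidth of any method that tolerates a background of half the signal's mass. Our constants are large and do not improve on $1.68$ in the plane.

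The proofs sum no tails. We first show that a band-limited randomized rule that names each source with probability $6/7$ can be turned into an exact sum-of-squares certificate. We then build such rules with tools from quantum query complexity. For $p=1$ the answer is $1/\Delta$ times the query complexity of identifying one of $r$ Boolean strings of length $d$, which Kothari \cite{kothari} determined after work of Ambainis et al.\ \cite{ambainis}. That theorem does not give either of our bounds, since our sources are off the grid and our certificates may be arbitrary bounded polynomials. We borrow the Gram matrix calculus of \cite{lmrss,kothari}, the unequal weighting of likely and unlikely outcomes of \cite{kothari,linlin}, the catalyst construction of Belovs and Yolcu \cite{by}, and the fact that query algorithms produce polynomials \cite{beals}. The lower bound follows the symmetrization method of \cite{ns,paturi}. Everything needed from these papers is proved below in the language of linear algebra.

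Section \ref{sec.form} sets up the model. Section \ref{sec.TV} states the results and builds the certificate. Section \ref{sec.sdp} treats the SDP, Section \ref{sec.ex} gives the hard examples, and Section \ref{sec.con} lists what remains open. The longer proofs are in the appendices.

\textbf{Notation}. We write $\TT=\RR/\ZZ$ and $\chi(s)=e^{j2\pi s}$. On $\TT$, $|s|$ is the wrap-around distance to $0$. The $l$th coordinate of a point $t$ is $t_l$. Inner products are linear in the first argument, $\|\cdot\|$ is a Hilbert space norm or the corresponding operator norm, and $\delta_{tt'}$ is the Kronecker symbol. PSD means positive semidefinite. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

\section{Problem Formulation}\label{sec.form}
The signal is a measure
\begin{align}
x=\sum_{t\in T}a_t\delta_t,\qquad a_t\in\CC,
\end{align}
on a finite unknown set $T\subset\TT^d$. For a finite set $J\subset\ZZ^d$, called the aperture, the data $y=\mathcal F_Jx$ are
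\begin{align}
y_k=\sum_{t\in T}a_t\,\chi(-\langle k,t\rangle),\qquad k\in J .
\end{align}
All apertures in this paper have the form
\begin{align}
J_p(R)=\{k\in\ZZ^d:\|k\|_p\le R\},\qquad 1\le p\le\infty .
\end{align}
Thus $p=1$ gives the trigonometric moments of total degree at most $R$, $p=2$ gives a spherical aperture, and $p=\infty$ gives the cube of \cite{cfg,vdhp}.

\section{Total Variation Minimization for $d$-D Sources}\label{sec.TV}
The estimate is a solution, among complex measures on $\TT^d$, of
\begin{align}
\PTV:\quad\min_z\ \|z\|_{\TV}\quad\text{subject to}\quad\mathcal F_Jz=y .
\end{align}
We say that $J$ \emph{recovers} $T$ if every complex measure supported on $T$ is the unique solution of $\PTV$ for its own data.

\begin{defn}
A set $T$ is \emph{$\Delta$-separated} if $\max_l|t_l-t'_l|\ge\Delta$ for all distinct $t,t'\in T$.
\end{defn}

Our lower bounds use a quantity that does not refer to any algorithm.

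\begin{defn}
The \emph{masking constant} $M(T,J)\in[1,\infty]$ is the supremum of $\|x\|_{\TV}/\|z\|_{\TV}$ over nonzero real measures $x$ on $T$ and real measures $z$ on $\TT^d$ with $\mathcal F_Jz=\mathcal F_Jx$.
\end{defn}

If $M(T,J)>2$, then $\PTV$ fails for some real signal $x$ on $T$. Moreover, adding to $x$ a background $-z$ of less than half its mass makes the data zero, so no method can distinguish that scene from an empty one.

Throughout, $d\ge1$ and $r\ge2$ are integers, $0<\Delta\le1/2$, and
\begin{align}\label{eq.rho}
m=\min\{d,r\},\qquad L=\min\{d,\log_2r\},\qquad \rho=\sqrt{\frac{mL}{\log_2(2m/L)}} .
\end{align}

\begin{thm}[Total degree]\label{thm.one}
If $R\ge C\rho/\Delta$, then $J_1(R)$ recovers every $\Delta$-separated $T\subset\TT^d$ with $|T|\le r$. If $R<c\rho/\Delta$, then some such $T$ has $M(T,J_1(R))>2$.
\end{thm}

The quantity $\rho$ has order $\sqrt r$ for $r\le d$. It has order $\sqrt d$ when $r$ lies between $d$ and a fixed power of $d$, and it equals $d$ for $r\ge2^d$.

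\begin{thm}[Spherical aperture]\label{thm.two}
If $R\ge C(\sqrt L/\Delta+\sqrt d)$, then $J_2(R)$ recovers every $\Delta$-separated $T\subset\TT^d$ with $|T|\le r$. If $R<c\sqrt L/\Delta$, then some such $T$ has $M(T,J_2(R))>2$. The two bounds have the same order when $\Delta\le\sqrt{L/d}$.
\end{thm}

\begin{thm}[Any number of sources]\label{thm.p}
Let $1\le p<\infty$. If
\begin{align}
R\ge 4\lceil p/2\rceil\,(7d)^{1/p}/\Delta+2,
\end{align}
then $J_p(R)$ recovers every $\Delta$-separated $T\subset\TT^d$. If $R<c\,d^{1/p}/\Delta$, then some such $T$ has $M(T,J_p(R))>2$.
\end{thm}

The next theorem compares TV minimization with all other methods on one given support. It needs no separation and includes the cube.

\begin{thm}\label{thm.opt}
Let $T\subset\TT^d$ be finite, $1\le p\le\infty$, and $n\ge1$ an integer. If $M(T,J_p(R))\le n$, then $J_p(4nR+1)$ recovers $T$.
\end{thm}

Its proof is in Appendix \ref{app.opt}. The case $n=1$ shows that recovery of all real signals on $T$ at radius $R$ implies recovery of all complex ones at radius $4R+1$.

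\subsection{Uniqueness Guarantee}
One family of nonnegative polynomials supplies the certificates for all sign patterns.

\begin{prop}\label{prop.unique}
Suppose that nonnegative trigonometric polynomials $H_t$, $t\in T$, with frequencies in $J_p(R-1)$ satisfy
\begin{align}\label{eq.H}
H_t(t)=1,\qquad\sum_{t\in T}H_t\le1\ \text{ on }\TT^d .
\end{align}
Then $J_p(R)$ recovers $T$.
\end{prop}
\begin{IEEEproof}
Write $a_t=|a_t|v_t$ with $|v_t|=1$, and put
\begin{align}\label{eq.Q}
h_t(u)=\frac1d\sum_{l=1}^d\cos^2\pi(u_l-t_l),\qquad Q=\sum_{t\in T}v_tH_th_t .
\end{align}
The frequencies of $Q$ lie in $J_p(R)$. By \eqref{eq.H}, $H_t(t')=\delta_{tt'}$ on $T$, so $Q(t)=v_t$. For $u\notin T$ we have $|Q(u)|\le\max_th_t(u)<1$. Every feasible $z$ satisfies $\int\overline Q\,dz=\|x\|_{\TV}$. If also $\|z\|_{\TV}\le\|x\|_{\TV}$, then $z$ must be concentrated on $T$. In that case $z(\{t\})=\int H_t\,dz=\int H_t\,dx=a_t$.
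\end{IEEEproof}

\subsection{Construction of the dual certificate}
Fix $p$. A function is a \emph{sum of squares (SOS) of order $B$} if it is a finite sum $\sum_i|f_i|^2$ of squared moduli of trigonometric polynomials with frequencies in $J_p(B)$. Equivalently, it is a PSD Hermitian form in the exponentials $\chi(\langle k,u\rangle)$, $k\in J_p(B)$. Convergent integrals of such functions are therefore again of this type. Orders add under multiplication, and an SOS of order $B$ has its frequencies in $J_p(2B)$.

\begin{defn}
Let $T_*=T\cup\{*\}$, where $*$ is an extra label. A \emph{detector of order $B$} for $T$ is a family $(F_a)_{a\in T_*}$ of SOS of order $B$ with
\begin{align}
\sum_{a\in T_*}F_a\equiv1,\qquad F_t(t)\ge6/7\quad(t\in T).
\end{align}
\end{defn}

One may read $F_a(u)$ as the probability of reporting $a$ when a single source sits at $u$. No condition is placed on derivatives or on decay.

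\begin{prop}\label{prop.boost}
If $T$ has a detector of order $B$, then there are $H_t$ satisfying \eqref{eq.H} such that every $H_t$, and also $1-\sum_tH_t$, is an SOS of order $4B$. In particular $J_p(R)$ recovers $T$ for $R\ge8B+1$.
\end{prop}

The proof is in Appendix \ref{app.boost}. The upper bounds of Theorems \ref{thm.one}--\ref{thm.p} then follow from three lemmas, which are proved in Appendices \ref{app.one}--\ref{app.p}. Additive constants are absorbed in $C$ because $\rho/\Delta\ge1$ and $\sqrt d\ge1$. In all three lemmas $T\subset\TT^d$ is $\Delta$-separated.

\begin{lem}\label{lem.one}
For $p=1$ and $|T|\le r$, there is a detector of order $C\rho/\Delta$.
\end{lem}
\begin{lem}\label{lem.two}
For $p=2$ and $|T|\le r$, there is a detector of order $C(\sqrt L/\Delta+\sqrt d)$.
\end{lem}
\begin{lem}\label{lem.p}
For $1\le p<\infty$, there is a detector of order $\lceil p/2\rceil(7d)^{1/p}/(2\Delta)$.
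\end{lem}

\section{Implementation}\label{sec.sdp}
For $q\in\CC^J$ write $Q(u)=\sum_{k\in J}q_k\chi(\langle k,u\rangle)$. The dual of $\PTV$ maximizes $\mathrm{Re}\langle y,q\rangle$ subject to $|Q|\le1$. Its lowest-order semidefinite version, which is the program of \cite{vdhp} written for a general aperture, is
\begin{align}\label{eq.sdp}
\max_{q,\,G}\ \mathrm{Re}\langle y,q\rangle\quad\text{subject to}\quad
\begin{bmatrix}G&q\\q^H&1\end{bmatrix}\succeq0,\qquad\sum_{k-k'=n}G_{kk'}=\delta_{n0}\quad(n\in J-J).
\end{align}
A vector $q$ is feasible for some $G$ exactly when $1-|Q|^2$ is an SOS of order $R$, with Gram matrix $G-qq^H$.

\begin{thm}\label{thm.sdp}
Let $T$ and $J=J_p(R)$ satisfy the sufficient condition of Theorem \ref{thm.one}, \ref{thm.two} or \ref{thm.p}, and let $x$ have support $T$. Then the value of \eqref{eq.sdp} is $\|x\|_{\TV}$. Every $q$ in the relative interior of the set of optimal vectors satisfies $\{u:|Q(u)|=1\}=T$.
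\end{thm}
\begin{IEEEproof}
In each case there is a detector of order $B$ with $R\ge8B+2$. Take $H_t$ from Proposition \ref{prop.boost} and $Q$ from \eqref{eq.Q}. Both $h_t$ and $1-h_t$ are SOS of order $1$, since they equal $(4d)^{-1}\sum_l|1\pm\chi(u_l-t_l)|^2$. Hence
\[
E_t=H_th_t,\qquad E_*=\Big(1-\sum_tH_t\Big)+\sum_tH_t(1-h_t)
\]
are SOS of order $4B+1$ with sum $1$. With $v_*=0$,
\[
1-|Q|^2=\sum_{a,b\in T_*}\big(1-\mathrm{Re}\,v_a\overline{v_b}\big)E_aE_b
\]
is an SOS of order $8B+2$. So $Q$ is feasible, and its objective value is $\|x\|_{\TV}$.

For any feasible polynomial $\widetilde Q$, the objective is $\mathrm{Re}\sum_ta_t\overline{\widetilde Q(t)}\le\|x\|_{\TV}$, and equality forces $\widetilde Q(t)=v_t$ on $T$. A relative interior optimum is a convex combination of $Q$, with positive weight, and another optimum. Its modulus is therefore less than one off $T$.
\end{IEEEproof}

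\section{Examples}\label{sec.ex}
All our lower bounds come from one family. For integers $1\le w\le n\le d$, let
\begin{align}
T_{n,w}=\big\{\Delta b:\ b\in\{0,1\}^n\times\{0\}^{d-n},\ \|b\|_1\le w\big\}.
\end{align}
This set is $\Delta$-separated and has $\sum_{i\le w}\binom ni\le(en/w)^w$ points.

\begin{lem}\label{lem.low}
Suppose that $|k_1|+\dots+|k_n|\le D$ for all $k\in J$. If $M(T_{n,w},J)\le2$, then $D\Delta\ge\sqrt{nw}/420$.
\end{lem}

The proof is in Appendix \ref{app.low}.

\emph{Lower bound in Theorem \ref{thm.one}.} Put $a=\log_2(2m/L)\ge1$ and $w_0=L/a$, so that $\rho^2=mw_0$. If $w_0<8$, take $w=1$ and $n=\min\{d,r-1\}\ge m/2$. Then $|T_{n,w}|=n+1\le r$. Otherwise take $n=m$ and $w=\lfloor w_0/8\rfloor\ge w_0/16$. Since $s\log_2(em/s)$ increases on $(0,m]$,
\[
\log_2|T_{n,w}|\le\frac{w_0}8\log_2(4ea2^a)\le\frac{w_0}{8}\,6a\le L\le\log_2r .
\]
In both cases $nw\ge\rho^2/16$, and Lemma \ref{lem.low} applies with $D=R$.

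\emph{Lower bounds in Theorems \ref{thm.two} and \ref{thm.p}.} By H\"older's inequality we may take $D=Rn^{1-1/p}$. With $w=n$, the lemma gives $R\Delta\ge n^{1/p}/420$. Choose $n=\lfloor L\rfloor\ge L/2$ for Theorem \ref{thm.two} and $n=d$ for Theorem \ref{thm.p}.

\emph{A star of sources.} On $T_{d,1}$ the amplitudes are determined by the data in $J_1(1)$ once the support is known. Yet TV minimization needs total degree at least $\sqrt d/(420\Delta)$ there. Since $J_2(R)\subset J_1(R^2)$, the same set needs Euclidean radius at least $c\,d^{1/4}$ at $\Delta=1/2$. So the additive term in Theorem \ref{thm.two} cannot simply be deleted.

\emph{Number of samples.} By Theorem \ref{thm.p}, the ball of radius $12\sqrt d/\Delta$ recovers all $\Delta$-separated sets. Place a unit cube around each of its lattice points, and use the bound $(2\pi e/d)^{d/2}$ for the volume of the unit ball. This shows that the ball holds at most $(51/\Delta)^d$ frequencies. Any frequency set that recovers all $\Delta$-separated sets needs at least $\lfloor1/\Delta\rfloor^d$ elements, the size of a separated grid. For its number of samples, a spherical aperture thus has the best possible resolution up to a factor independent of $d$.

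\section{Conclusion and Future Directions}\label{sec.con}
We determined, up to absolute constants, the total degree that TV minimization and its lowest-order SDP require for $r$ separated sources in dimension $d$. We did the same for the radius of a spherical aperture when $\Delta\le\sqrt{L/d}$.

Three cases are not settled here. The first is the spherical aperture at larger $\Delta$. The second is the dependence on $r$ for $p\notin\{1,2\}$. The third is the cube. Since $J_p(R)\subset J_\infty(R)$, Theorem \ref{thm.p} with $p$ near $\ln(7d)$ shows that $f_c\ge C\log(2d)/\Delta$ suffices there, but our arguments do not decide whether the logarithm is needed.

\appendices
\section{Useful Lemmas}

\begin{lem}\label{lem.dual}
If $M(T,J)\le M<\infty$, then for each $v\in\{\pm1\}^T$ there is a real trigonometric polynomial $Q_v$ with frequencies in $J$ such that $|Q_v|\le M$ on $\TT^d$ and $Q_v(t)=v_t$ on $T$.
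\end{lem}
\begin{IEEEproof}
Give the real space $\{\mathcal F_Jz:z\text{ real}\}$ the quotient TV norm. On the subspace coming from real measures on $T$, the functional $\mathcal F_Jx\mapsto\sum_tv_ta_t$ is well defined and has norm at most $M$. Extend it by the Hahn--Banach theorem. Since $J=-J$, the extension has the form $\mathcal F_Jz\mapsto\int Q_v\,dz$, where $Q_v$ is real with frequencies in $J$. Taking $z=\delta_u$ gives both claims.
\end{IEEEproof}

\begin{lem}\label{lem.bump}
For an integer $\kappa\ge1$ and $\delta>0$, let $g=g_{\kappa,\delta}$ be the positive multiple of $\cos^\kappa(\pi s/\delta)\,1_{\{|s|<\delta/2\}}$ with unit $L^2$ norm. Then $g$ has $\kappa$ weak derivatives in $L^2$, and $\|g^{(i)}\|\le(\pi\kappa/\delta)^i$ for $i\le\kappa$. If $\delta\le1$ and $0<p\le2\kappa$, its Fourier coefficients on $\TT$ satisfy
\[
\sum_n|n|^p|\hat g(n)|^2\le\big(\kappa/(2\delta)\big)^p .
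\]
\end{lem}
\begin{IEEEproof}
The function vanishes to order $\kappa$ at $\pm\delta/2$. Between these points it is a combination of the exponentials $e^{j\pi\nu s/\delta}$ with $|\nu|\le\kappa$ and $\nu\equiv\kappa\pmod 2$, which are orthogonal on that interval. This gives the derivative bounds. Parseval's identity gives the last claim for $p=2\kappa$, and Jensen's inequality gives it for smaller $p$.
\end{IEEEproof}

The next lemma is the construction of Belovs and Yolcu \cite{by}. Let $(\bm e_a)_{a\in T_*}$ be the standard basis of $\mathcal H=\CC^{T_*}$.

\begin{lem}\label{lem.cat}
Let $T$ be a finite subset of $\TT^d$ or $\RR^d$, and let $O(u)$ be a unitary operator on a finite-dimensional space $\mathcal V$ for each point $u$. Suppose that vectors $\bm v_t\in\mathcal V$ and $\bm f_t\in\mathcal H$ satisfy $\|\bm v_t\|^2\le W$ and
\begin{align}\label{eq.gram}
1+\langle O(t)\bm v_t,O(t')\bm v_{t'}\rangle=\langle\bm f_t,\bm f_{t'}\rangle+\langle\bm v_t,\bm v_{t'}\rangle\qquad(t,t'\in T).
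\end{align}
Then for each integer $K\ge1$ there are functions $(F_a)_{a\in T_*}$ with $\sum_aF_a\equiv1$ and
\[
1-F_t(t)\le\big(2\sqrt{W/K}+\|\bm f_t-\bm e_t\|\big)^2\qquad(t\in T).
\]
Each $F_a$ is a finite sum of squared moduli of polynomials of degree at most $K$ in the entries of $O(u)$.
\end{lem}
\begin{IEEEproof}
By \eqref{eq.gram}, the families $(\bm e_*;O(t)\bm v_t)$ and $(\bm f_t;\bm v_t)$ in $\mathcal H\oplus\mathcal V$ have the same Gram matrix. So one unitary $U$ maps the first family to the second. On $\mathcal H^K\oplus\mathcal V$, let $U_i$ act as $U$ on the $i$th copy of $\mathcal H$ together with $\mathcal V$, and let $O(u)$ act on $\mathcal V$. Both act as the identity elsewhere. Put
\[
\Phi(u)=U_KO(u)\cdots U_1O(u)\,K^{-1/2}(\bm e_*,\dots,\bm e_*;0).
\]
This is a unit vector. Let $F_t(u)$ be the sum of the squared moduli of its $K$ coordinates labelled $t$, and let $F_*(u)$ collect all other coordinates.

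At $u=t$ the product of unitaries maps $(\bm e_*,\dots,\bm e_*;\bm v_t)$ to $(\bm f_t,\dots,\bm f_t;\bm v_t)$, one copy at a time. Dropping $\bm v_t$ from both vectors shows that $\Phi(t)$ is within $2\sqrt{W/K}+\|\bm f_t-\bm e_t\|$ of $K^{-1/2}(\bm e_t,\dots,\bm e_t;0)$. The latter vector has only coordinates labelled $t$, which proves the bound.
\end{IEEEproof}

The vectors $\bm v_t$ will come from auxiliary experiments on one unknown point $t\in T$. These experiments are a proof device and need not be band-limited. A \emph{measurement} is a family of probability densities $f(\cdot|t)$. Its \emph{affinity} is
\[
k(t,t')=\int\sqrt{f(y|t)f(y|t')}\,dy .
\]
A \emph{procedure} performs a bounded number of measurements, each chosen measurably from the history $\omega$ of earlier outcomes. All ties below are broken in a fixed order. Let $\pi_\omega(t)$ be the likelihood of $\omega$, and $k_\omega$ the affinity of the measurement that follows $\omega$. The procedure is \emph{conclusive} if each complete history has positive likelihood for at most one $t\in T$.

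\begin{lem}\label{lem.chain}
For a conclusive procedure,
\begin{align}\label{eq.chain}
1-\delta_{tt'}=\int\sqrt{\pi_\omega(t)\pi_\omega(t')}\,\big(1-k_\omega(t,t')\big)\,d\omega\qquad(t,t'\in T),
\end{align}
where the integral runs over the incomplete histories of all lengths.
\end{lem}
\begin{IEEEproof}
Integrating $\sqrt{\pi(t)\pi(t')}$ over the one-step extensions of $\omega$ gives $\sqrt{\pi_\omega(t)\pi_\omega(t')}\,k_\omega(t,t')$. So the right side telescopes. The empty history contributes $1$ and the complete histories contribute $-\delta_{tt'}$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm.opt}}\label{app.opt}
We average over signs, a standard device for interpolation in uniform algebras \cite[Ch.~VII]{garnett}. Take $Q_v$ from Lemma \ref{lem.dual}, let $v$ be uniform on $\{\pm1\}^T$, and put
\[
\varphi_t=\EE[v_tQ_v],\qquad s=\sum_t\varphi_t^2 .
\]
Then $\varphi_t(t')=\delta_{tt'}$. Bessel's inequality gives $s(u)\le\EE\,Q_v(u)^2\le n^2$ for every $u$.

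Let $\sigma=1/\sin^2(\pi/4n)\ge n^2$ and $P(\xi)=\mathsf T_n(1-2\xi/\sigma)$, where $\mathsf T_n$ is the Chebyshev polynomial. Then $P(0)=1$, $P(1)=\mathsf T_n(\cos(\pi/2n))=0$, and $|P|\le1$ on $[0,\sigma]$. So $P_1(\xi)=(1-P(\xi)^2)/\xi$ is a polynomial of degree $2n-1$, nonnegative on $[0,\sigma]$, with $P_1(1)=1$.

The functions $H_t=\varphi_t^2P_1(s)$ are nonnegative, equal $1$ at $t$, and have sum $1-P(s)^2\le1$. They have degree $4n$ in the $\varphi_t$, so their frequencies lie in $J_p(4nR)$. Proposition \ref{prop.unique} completes the proof.\hfill$\blacksquare$

\section{Proof of Proposition \ref{prop.boost}}\label{app.boost}
Let $A=(F_t(t'))_{t,t'\in T}$. Each column of $I-A$ has $\ell_1$ norm at most $2/7$. By the Neumann series, $A$ is invertible and the columns $\bm c_t$ of $A^{-1}$ have $\ell_1$ norm, and hence $\ell_2$ norm, at most $7/5$. Put $\bm c_*=0$ and
\[
(\varphi_t(u))_{t\in T}=\sum_{a\in T_*}F_a(u)\bm c_a,\qquad s=\sum_t\varphi_t^2 .
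\]
The $\varphi_t$ are real, have frequencies in $J_p(2B)$, and satisfy $\varphi_t(t')=\delta_{tt'}$. Since $\sum_aF_a\equiv1$,
\[
2-s=\sum_{a,b\in T_*}\big(2-\langle\bm c_a,\bm c_b\rangle\big)F_aF_b .
\]
The coefficients are at least $2-49/25>0$, so $2-s$ is an SOS of order $2B$. Define $H_t=\varphi_t^2(2-s)$. Then $H_t(t)=1$ and $1-\sum_tH_t=(1-s)^2$. All these functions are SOS of order $4B$, and Proposition \ref{prop.unique} gives the last assertion.\hfill$\blacksquare$

\section{Proof of Lemma \ref{lem.one}}\label{app.one}
\emph{Step 1: costs.} Write $\zeta_{l,n}(t,t')=\chi(n(t_l-t'_l))$. This is a PSD kernel on $T\times T$ with unit diagonal. Products of kernels are entrywise. We call $\gamma:T\to[0,\infty)$ a \emph{cost} of a Hermitian kernel $E$ if there are PSD kernels $\Gamma_{l,n}$ with
\begin{align}\label{eq.cost}
E=\sum_{l=1}^d\sum_{n\ne0}(1-\zeta_{l,n})\Gamma_{l,n},\qquad\sum_{l,n}|n|\,\Gamma_{l,n}(t,t)\le\gamma(t)\quad(t\in T).
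\end{align}
Costs add under sums and integrals. By the Schur product theorem, multiplying $E$ by a PSD kernel multiplies the cost by the diagonal of that kernel. We call a cost of $1-k$ a cost of the measurement with affinity $k$. Lemma \ref{lem.chain} then shows that, for a conclusive procedure, the expected total cost of its measurements given $t$ is a cost of $1-\delta_{tt'}$.

We need one more rule. Suppose that a Hermitian kernel $E$ is a sum of terms $(1-\zeta_{l,n})\,\alpha(t)\overline{\beta(t')}$ with scalar functions $\alpha,\beta$. Then the sum of the quantities
\begin{align}\label{eq.polar}
\tfrac12|n|\big(|\alpha(t)|^2+|\beta(t)|^2\big),
\end{align}
when finite, is a cost of $E$. To see this, average $E$ with its adjoint. This replaces $\alpha(t)\overline{\beta(t')}$ by $\Gamma_+-\Gamma_-$, where $\Gamma_\pm(t,t')=\frac14(\alpha\pm\beta)(t)\overline{(\alpha\pm\beta)(t')}$ are PSD. The negative part has the required form because
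\[
-(1-\zeta_{l,n})\Gamma_-=(1-\zeta_{l,-n})\,\zeta_{l,n}\Gamma_- .
\]

\emph{Step 2: two measurements.} A \emph{scan} of coordinate $l$ returns $y\in\TT$ with density $g(y-t_l)^2$, where $g=g_{1,\Delta/4}$. It confines $t_l$ to an open arc of length $\Delta/4$. Its affinity is $\sum_n|\hat g(n)|^2\zeta_{l,n}$, so by Lemma \ref{lem.bump} it has cost $2/\Delta$.

Fix a smooth $\theta_0:\RR\to[0,\pi/2]$ that equals $0$ on $[-1/4,1/4]$ and $\pi/2$ outside $(-1/2,1/2)$. Define $\theta$ on $\TT$ by $\theta(\xi)=\theta_0(\xi/\Delta)$ for $|\xi|\le1/2$. A \emph{test} of coordinate $l$ at $s\in\TT$ returns ``alarm'' with probability $\sin^2\theta(t_l-s)$, and ``pass'' otherwise. A pass implies $|t_l-s|<\Delta/2$, and an alarm implies $|t_l-s|>\Delta/4$. We claim that for every $\lambda>0$ the test has cost
\begin{align}\label{eq.test}
\frac C\Delta\Big(\frac1\lambda+\lambda\,\mathbb P(\text{alarm}\mid t)\Big).
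\end{align}

Let $f(\xi)=e^{j\theta(\xi-s)}-1$. Then $|f(t_l)|^2=2-2\cos\theta(t_l-s)\le2\,\mathbb P(\text{alarm}\mid t)$. Up to a shift and an additive constant, $f$ is a fixed smooth compactly supported function dilated by $\Delta$. Hence $|\hat f(n)|\le C\Delta(1+|n|\Delta)^{-3}$ for $n\ne0$, and $\sum_n|n||\hat f(n)|\le C/\Delta$. The affinity of the test is $k=\cos(\theta(t_l-s)-\theta(t'_l-s))$, so
\[
1-k=\tfrac12|f(t_l)-f(t'_l)|^2=\tfrac12\sum_{n\ne0}(1-\zeta_{l,n})\,\hat f(n)\chi(nt'_l)\big(\overline{f(t'_l)}-\overline{f(t_l)}\big).
\]
For each $n$ this gives two terms of the form $(1-\zeta_{l,n})\alpha(t)\overline{\beta(t')}$. In each of them we may scale the factors so that one has modulus $(|\hat f(n)|/2\lambda)^{1/2}$ and the other has modulus $(\lambda|\hat f(n)|/2)^{1/2}|f|$. Now \eqref{eq.polar} gives \eqref{eq.test}.

\emph{Step 3: a procedure.} Fix $\eta\in(0,1)$ and a strictly positive prior on $T$. Call a point \emph{alive} if its current likelihood is positive, and let $P$ be the current posterior. While at least two points are alive, perform the following round. Choose a coordinate $l$ in which two alive points are at distance at least $\Delta$.
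\begin{itemize}
\item If some $s\in\{t_l:t\in T\}$ satisfies $P(|t_l-s|\le\Delta/4)\ge1-\eta$, test coordinate $l$ at $s$. After an alarm, also scan coordinate $l$.
\item Otherwise, scan coordinate $l$.
\end{itemize}
After the round, any two alive points are at distance less than $\Delta$ in coordinate $l$. So $l$ is never chosen again, and at least one point has died. The procedure is therefore conclusive and has at most $m$ rounds.

Draw $t$ from the prior. Let $N_1$ count the alarms and $N_2$ the rounds of the second kind. Let $P'$ be the posterior at the end of a round. After an alarm, $P'$ is supported on a set of $P$-mass at most $\eta$, so the relative entropy satisfies $D(P'\|P)\ge\ln(1/\eta)$. After a round of the second kind, all survivors are within $\Delta/4$ of any one of them in coordinate $l$. Their $P$-mass is then below $1-\eta$, so $D(P'\|P)\ge\eta$. In every round the conditional mean of $P'$ is $P$, so the conditional mean of $D(P'\|P)\ge0$ equals the expected drop in entropy. The initial entropy is at most $\ln r$. Hence
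\begin{align}\label{eq.info}
\ln(1/\eta)\,\EE N_1+\eta\,\EE N_2\le\ln r .
\end{align}
By Step 2, for $\lambda\ge1$ the expected total cost is at most $(C/\Delta)X$, where
\[
X=m/\lambda+2\lambda\,\EE N_1+\EE N_2 .
\]

Put $\mu=m/L\ge1$, so that $\rho=L\sqrt{\mu/\log_2(2\mu)}$. If $\mu\le16$, take $\lambda=1$ and $\eta=1/2$. Since $N_1+N_2\le m$, we get $X\le3m\le C\rho$. If $\mu>16$, then $L=\log_2r$. Take $\eta=\mu^{-1/4}$ and $\lambda=\sqrt{\mu\log_2\mu}$. By \eqref{eq.info}, $\EE N_1\le4L/\log_2\mu$ and $\EE N_2\le L\mu^{1/4}$. Since $\log_2\mu\le\sqrt\mu$, we get
\[
X\le10L\sqrt{\mu/\log_2\mu}\le C\rho .
\]
Thus there is $W_0=C\rho/\Delta$ such that, for each strictly positive prior, $1-\delta_{tt'}$ has a cost with mean at most $W_0$.

\emph{Step 4: removing the prior.} The costs of $1-\delta_{tt'}$ form a convex set of nonnegative vectors. Suppose that none of them is at most $3W_0$ everywhere. A separating hyperplane then gives a probability vector under which every cost has mean at least $3W_0$. Its average with the uniform distribution is a strictly positive prior under which every cost has mean at least $3W_0/2$. This contradicts Step 3. So \eqref{eq.cost} holds with $E=1-\delta_{tt'}$ and $\gamma\equiv W:=3W_0$.

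\emph{Step 5: the detector.} For $n\ge1$ we have $1-\zeta_{l,\pm n}=(1-\zeta_{l,\pm1})\sum_{i=0}^{n-1}\zeta_{l,\pm i}$. So we may assume that only $n=\pm1$ occurs in \eqref{eq.cost}, with the same cost. Write each $\Gamma_{l,\pm1}$ as the Gram matrix of vectors indexed by $T$, and let $\bm v_t$ be the direct sum of the $2d$ vectors belonging to $t$. Then $\|\bm v_t\|^2\le W$. Let $O(u)$ multiply the block $(l,\pm1)$ by $\chi(\pm u_l)$. Now \eqref{eq.cost} is exactly \eqref{eq.gram} with $\bm f_t=\bm e_t$. Lemma \ref{lem.cat} with $K=\lceil28W\rceil$ gives SOS of order $K$ for $p=1$, with sum $1$ and $F_t(t)\ge6/7$.\hfill$\blacksquare$

\section{Proof of Lemma \ref{lem.two}}\label{app.two}
If $L=d$, Lemma \ref{lem.p} gives the claim; its proof does not use this appendix. So assume $L=\log_2r$, and put $\ell=1+\ln r\le2L$. In Steps 1--3, $T$ is a $\Delta$-separated subset of $\RR^d$ with at most $r$ points. Step 4 returns to the torus.

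\emph{Step 1: one measurement.} Let $g=g_{2,\delta}$ and $\psi_u(y)=\prod_lg(y_l-u_l)\in L^2(\RR^d)$. A \emph{scan of width $\delta$} returns $y\in\RR^d$ with density $\psi_t(y)^2$. Its affinity is $k(t,t')=\langle\psi_t,\psi_{t'}\rangle$. For real $f$ with $f,f'\in L^2(\RR)$, define
\[
Af=\tfrac12\big(f'-\langle f,g\rangle g'-\langle f,g'\rangle g\big).
\]
The last two terms form a symmetric operator, so $\langle Af_1,f_2\rangle-\langle f_1,Af_2\rangle=\langle f_1',f_2\rangle$. Also $Ag=0$, because $\langle g,g'\rangle=0$. Applying $A$ to $g(\cdot-\xi)-g$ and using Lemma \ref{lem.bump} gives
\begin{align}\label{eq.A}
\|Ag(\cdot-\xi)\|\le|\xi|\big(\tfrac12\|g''\|+\|g'\|^2\big)\le60|\xi|/\delta^2 .
\end{align}

Let $A_l$ act as $A$ in the $l$th variable. Fix any center $s\in\RR^d$, and write $\psi^\tau_t=\psi_{\tau(t-s)}$ for $0\le\tau\le1$. The function $\tau\mapsto\langle\psi_t^\tau,\psi_{t'}^\tau\rangle$ goes from $1$ to $k(t,t')$. Its derivative is $-\sum_l(t_l-t'_l)\langle\partial_l\psi^\tau_t,\psi^\tau_{t'}\rangle$. Therefore
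\begin{align}\label{eq.scan}
1-k(t,t')=\sum_l(t_l-t'_l)\int_0^1\Big(\langle A_l\psi^\tau_t,\psi^\tau_{t'}\rangle-\langle\psi^\tau_t,A_l\psi^\tau_{t'}\rangle\Big)d\tau .
\end{align}
By \eqref{eq.A},
\begin{align}\label{eq.Asum}
\sum_l\|A_l\psi^\tau_t\|^2\le C\|t-s\|_2^2/\delta^4 ,
\end{align}
with no dependence on $d$.

\emph{Step 2: a procedure.} Choose an integer $I\ge0$ such that $2^I\Delta$ is at least the Euclidean diameter of $T$. Perform scans of widths $2^I\Delta,2^{I-1}\Delta,\dots,\Delta$. The last scan makes the procedure conclusive. As center for the first scan use a fixed point of $T$. For each later scan use the point of $T$ nearest to the previous outcome in the Euclidean norm.

In a scan of width $\delta$, the coordinates of $y-t$ are independent, centered and bounded by $\delta/2$. A point $t'\neq t$ is at least as near to $y$ as $t$ only if $\langle y-t,t'-t\rangle\ge\|t'-t\|_2^2/2$. By Hoeffding's inequality this has probability at most $\exp(-\|t'-t\|_2^2/2\delta^2)$. So the next center $s$ satisfies $\mathbb P(\|s-t\|_2^2>\xi)\le re^{-\xi/2\delta^2}$, and $\EE\|s-t\|_2^2\le2\delta^2\ell$. Consequently, for every $t$, the center used in the scan of width $\delta$ satisfies
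\begin{align}\label{eq.center}
\EE\|s-t\|_2^2\le8\delta^2\ell .
\end{align}

Insert \eqref{eq.scan} in \eqref{eq.chain}. For a history $\omega$ followed by a scan of width $\delta$, put $\lambda_\omega=\delta/\sqrt\ell$. Using the width and center of that scan, define
\[
\alpha(t)=\sqrt{\pi_\omega(t)/\lambda_\omega}\;\psi^\tau_t,\qquad\beta_l(t)=\sqrt{\pi_\omega(t)\lambda_\omega}\;A_l\psi^\tau_t .
\]
We regard these as real square-integrable functions of $(\omega,\tau,y)$. Then
\begin{align}\label{eq.euc}
1-\delta_{tt'}=\sum_l(t_l-t'_l)\big(\langle\beta_l(t),\alpha(t')\rangle-\langle\alpha(t),\beta_l(t')\rangle\big).
\end{align}
By \eqref{eq.Asum} and \eqref{eq.center}, the scan of width $\delta$ contributes at most $C\sqrt\ell/\delta$ to $\|\alpha(t)\|^2+\sum_l\|\beta_l(t)\|^2$. Summing the geometric series bounds this quantity by $W:=C\sqrt L/\Delta$.

\emph{Step 3: a detector on $\RR^d$.} Let $\mathcal K$ be the finite-dimensional complex span of all $\alpha(t)$ and $\beta_l(t)$. On $\mathcal V=\mathcal K^{d+1}$ put
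\[
\bm v_t=(\alpha(t),\beta_1(t),\dots,\beta_d(t)),\qquad S(u)(\alpha,\beta_1,\dots,\beta_d)=\Big(-\sum_lu_l\beta_l,\ u_1\alpha,\dots,u_d\alpha\Big).
\]
For real $u$, the operator $S(u)$ is skew-adjoint and has norm at most $\|u\|_2$. So $O(u)=\exp(\varepsilon S(u))$ is unitary for $\varepsilon>0$. For complex $u$, the Hermitian part of $S(u)$ is $jS(\mathrm{Im}\,u)$, so $\|O(u)\|\le e^{\varepsilon\|\mathrm{Im}\,u\|_2}$. By the Paley--Wiener--Schwartz theorem, the entries of $O$ have spectrum in the Euclidean ball of radius $\varepsilon$.

Equation \eqref{eq.euc} says that $\langle S(t-t')\bm v_t,\bm v_{t'}\rangle=\delta_{tt'}-1$. Hence, as $\varepsilon\to0$,
\[
1+\varepsilon^{-1}\big(\langle O(t)\bm v_t,O(t')\bm v_{t'}\rangle-\langle\bm v_t,\bm v_{t'}\rangle\big)\longrightarrow\delta_{tt'} .
\]
For small $\varepsilon$ the Hermitian matrix on the left is positive definite. The rows of its square root are vectors $\bm f_t$ with this Gram matrix, and $\bm f_t\to\bm e_t$. Apply Lemma \ref{lem.cat} to the vectors $\bm v_t/\sqrt\varepsilon$, with $K=\lceil100W/\varepsilon\rceil$ and $\varepsilon\le1$ small enough. We obtain functions $F_a$ on $\RR^d$ with sum $1$ and $F_t(t)\ge19/20$. Each is a finite sum of squared moduli of bounded functions with spectrum in the ball of radius $B_0=100W+1$.

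\emph{Step 4: periodization.} Now let $T\subset\TT^d$. The function $g_d(u)=\prod_lg_{1,1}(u_l)$ on $\RR^d$ satisfies $\int\|\xi\|_2^2|\hat g_d(\xi)|^2d\xi\le d/4$. So at least $19/20$ of its energy lies at frequencies $\|\xi\|_2\le\sqrt{5d}$. Let $\Psi$ be its projection on those frequencies, normalized to unit norm. Then $|\langle\Psi,g_d\rangle|^2\ge19/20$. By the Cauchy--Schwarz inequality, $|\Psi|^2$ has mass at least $19/20$ on $(-1/2,1/2)^d$.

For $z\in\RR^d$, let $T_z$ be the set of representatives of $T$ in $z+[-1/2,1/2)^d$. It is $\Delta$-separated. Let $(F^z_a)_{a\in T_*}$ be the functions that Step 3 gives for $T_z$. Up to integer translation there are only finitely many sets $T_z$, so we can choose these functions measurably in $z$ and with $F_a^{z+n}(u+n)=F_a^z(u)$ for $n\in\ZZ^d$. Define
\[
F_a(u)=\int_{\RR^d}|\Psi(u-z)|^2F^z_a(u)\,dz=\int_{[0,1)^d}\sum_{n\in\ZZ^d}|\Psi(u+n-z)|^2F^z_a(u+n)\,dz .
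\]
These functions are periodic and have sum $1$. If $u$ represents $t$ and $\|u-z\|_\infty<1/2$, then $u\in T_z$. Hence $F_t(t)\ge(19/20)^2>6/7$.

The last integrand is a finite sum of expressions $\sum_n|f(u+n)|^2$, where $f\in L^2(\RR^d)$ has spectrum in the ball of radius $B_0+\sqrt{5d}$. By Fourier inversion and Parseval's identity,
\[
\sum_{n\in\ZZ^d}|f(u+n)|^2=\int_{[-1/2,1/2]^d}\Big|\sum_{k\in\ZZ^d}\hat f(k+\xi)\chi(\langle k,u\rangle)\Big|^2d\xi .
\]
Only $k$ with $\|k\|_2\le B_0+\sqrt{5d}+\sqrt d/2$ occur. So each $F_a$ is an SOS of order $B_0+3\sqrt d$.\hfill$\blacksquare$

\section{Proof of Lemma \ref{lem.p}}\label{app.p}
Let $\kappa=\lceil p/2\rceil$, $B=(7d)^{1/p}\kappa/(2\Delta)$, and $g_d(u)=\prod_lg_{\kappa,\Delta}(u_l)$ on $\TT^d$. By Lemma \ref{lem.bump},
\[
\sum_k\|k\|_p^p\,|\hat g_d(k)|^2\le d\big(\kappa/(2\Delta)\big)^p=B^p/7 .
\]
So at least $6/7$ of the energy of $g_d$ lies in $J_p(B)$. Let $\Psi$ be the projection of $g_d$ on these frequencies, normalized to unit norm. Then $|\langle\Psi,g_d\rangle|^2\ge6/7$. By the Cauchy--Schwarz inequality, $|\Psi|^2$ has mass at least $6/7$ on $(-\Delta/2,\Delta/2)^d$.

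The cubes $\Omega_t=t+(-\Delta/2,\Delta/2)^d$, $t\in T$, are disjoint. Let $\Omega_*$ be the rest of the torus. The functions
\[
F_a(u)=\int_{\Omega_a}|\Psi(z-u)|^2dz,\qquad a\in T_*,
\]
are SOS of order $B$, have sum $1$, and satisfy $F_t(t)\ge6/7$.\hfill$\blacksquare$

\section{Proof of Lemma \ref{lem.low}}\label{app.low}
We use two classical inequalities. Bernstein's inequality \cite{boas} states that an entire function of exponential type at most $\sigma$, bounded by $M$ on $\RR$, has its $N$th derivative bounded by $M\sigma^N$ on $\RR$. V.~A.~Markov's inequality \cite{be} implies that a polynomial $q$ of degree at most $\nu$ satisfies
\begin{align}\label{eq.markov}
|q^{(w)}(0)|\le\frac{2^w\nu^{2w}}{w!}\max_{[0,1]}|q| .
\end{align}

By Lemma \ref{lem.dual} there is a real $Q$ with frequencies in $J$ such that $|Q|\le2$, and $Q(\Delta b)=(-1)^{\|b\|_1}$ on $T_{n,w}$. Set the last $d-n$ variables to zero. For $b\in\{0,1\}^n$, the function $\tau\mapsto Q(\tau\Delta b)$ has exponential type at most $\sigma=2\pi D\Delta$. Let $\nu=\lfloor4e\sigma\rfloor$, and let $P$ be the Taylor polynomial of total degree $\nu$ of $b\mapsto Q(\Delta b)$ at the origin. Bernstein's inequality and Taylor's theorem give
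\[
|P(b)-Q(\Delta b)|\le\frac{2\sigma^{\nu+1}}{(\nu+1)!}\le2\Big(\frac{e\sigma}{\nu+1}\Big)^{\nu+1}\le\frac12\qquad(b\in\{0,1\}^n).
\]
So $|P|\le5/2$ on $\{0,1\}^n$, and $(-1)^{\|b\|_1}P(b)\ge1/2$ when $\|b\|_1\le w$.

On $\{0,1\}^n$ write $P(b)=\sum_Sc_S\prod_{l\in S}b_l$, where only sets with $|S|\le\nu$ occur. M\"obius inversion gives $c_S=\sum_{S'\subset S}(-1)^{|S|-|S'|}P(1_{S'})$. Hence $(-1)^wc_S\ge2^{w-1}$ whenever $|S|=w$. The polynomial $q(\lambda)=\sum_Sc_S\lambda^{|S|}$ is the mean of $P(b)$ when the $b_l$ are independent Bernoulli variables with parameter $\lambda$. So $|q|\le5/2$ on $[0,1]$, while
\[
|q^{(w)}(0)|\ge w!\binom nw2^{w-1}.
\]
With \eqref{eq.markov}, $w!\ge(w/e)^w$ and $\binom nw\ge(n/w)^w$, we obtain
\[
\nu^{2w}\ge\frac15(w!)^2\binom nw\ge\frac15\Big(\frac{nw}{e^2}\Big)^w .
\]
Thus $8\pi eD\Delta\ge\nu\ge\sqrt{nw}/(e\sqrt5)$. Since $8\pi e^2\sqrt5<420$, the lemma follows.\hfill$\blacksquare$

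\begin{thebibliography}{99}
\bibitem{decastro} Y. De Castro, F. Gamboa, D. Henrion, and J.-B. Lasserre, ``Exact solutions to super resolution on semi-algebraic domains in higher dimensions,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.
\bibitem{josz} C. Josz, J.-B. Lasserre, and B. Mourrain, ``Sparse polynomial interpolation: sparse recovery, super resolution, or Prony?'' arXiv:1708.06187.
\bibitem{cfg} E. J. Cand\`es and C. Fernandez-Granda, ``Towards a mathematical theory of super-resolution,'' \emph{Comm. Pure Appl. Math.}, vol. 67, 2014.
\bibitem{fg} C. Fernandez-Granda, ``Super-resolution of point sources via convex programming,'' \emph{Inf. Inference}, vol. 5, 2016.
\bibitem{vdhp} I. Valiulahi, S. Daei, F. Haddadi, and F. Parvaresh, ``Two-dimensional super-resolution via convex relaxation,'' arXiv:1711.08239.
\bibitem{pkp} C. Poon, N. Keriven, and G. Peyr\'e, ``A dual certificates analysis of compressive off-the-grid recovery,'' arXiv:1802.08464.
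\bibitem{kunis} S. Kunis, H. M. M\"oller, T. Peter, and U. von der Ohe, ``Prony's method under an almost sharp multivariate Ingham inequality,'' \emph{J. Fourier Anal. Appl.}, vol. 24, 2018.
\bibitem{xu} W. Xu, J.-F. Cai, K. V. Mishra, M. Cho, and A. Kruger, ``Precise semidefinite programming formulation of atomic norm minimization for recovering $d$-dimensional ($d\ge2$) off-the-grid frequencies,'' arXiv:1312.0485.
\bibitem{chi} Y. Chi and M. Ferreira Da Costa, ``Harnessing sparsity over the continuum: Atomic norm minimization for super resolution,'' arXiv:1904.04283.
\bibitem{kothari} R. Kothari, ``An optimal quantum algorithm for the oracle identification problem,'' in \emph{Proc. STACS}, 2014, arXiv:1311.7685.
\bibitem{ambainis} A. Ambainis, K. Iwama, A. Kawachi, R. Raymond, and S. Yamashita, ``Improved algorithms for quantum identification of Boolean oracles,'' \emph{Theoret. Comput. Sci.}, vol. 378, 2007.
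\bibitem{lmrss} T. Lee, R. Mittal, B. W. Reichardt, R. \v Spalek, and M. Szegedy, ``Quantum query complexity of state conversion,'' in \emph{Proc. FOCS}, 2011.
\bibitem{linlin} C. Y.-Y. Lin and H.-H. Lin, ``Upper bounds on quantum query complexity inspired by the Elitzur--Vaidman bomb tester,'' \emph{Theory Comput.}, vol. 12, 2016.
\bibitem{by} A. Belovs and D. Yolcu, ``One-way ticket to Las Vegas and the quantum adversary,'' arXiv:2301.02003.
\bibitem{beals} R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf, ``Quantum lower bounds by polynomials,'' \emph{J. ACM}, vol. 48, 2001.
\bibitem{ns} N. Nisan and M. Szegedy, ``On the degree of Boolean functions as real polynomials,'' \emph{Comput. Complexity}, vol. 4, 1994.
\bibitem{paturi} R. Paturi, ``On the degree of polynomials that approximate symmetric Boolean functions,'' in \emph{Proc. STOC}, 1992.
\bibitem{garnett} J. B. Garnett, \emph{Bounded Analytic Functions}. Academic Press, 1981.
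\bibitem{boas} R. P. Boas, \emph{Entire Functions}. Academic Press, 1954.
\bibitem{be} P. Borwein and T. Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
\end{thebibliography}
\end{document}
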